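# A Converse Krasovskii Theorem, Uniform in the Delay, for Safety Controller Synthesis under Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic system with state delay $h$ is Markov on $(h+1)$-tuples of states, so the dimension of exact safety synthesis grows with $h$. Krasovskii control barrier certificates (CBC) avoid this growth, but are known only as sufficient conditions. We show that they lose arbitrarily little once their terms may depend on finite *windows* of consecutive states. We consider discrete-time systems with one constant state delay, continuous dynamics, compact state and input sets, and nondegenerate Gaussian noise. No stability or contraction is assumed. Suppose that infinitely many delays admit unstructured certificates with initial level $\gamma$, risk rate $\eta$, and values of order at most $h$. Then, for every $\varepsilon>0$, a single finite-window Krasovskii certificate and a single time-invariant controller achieve level $\gamma$ and rate $\eta+\varepsilon$ for all sufficiently large delays. This yields a necessary and sufficient condition for delay-uniform bounds on the expected number of violations. For the safety probability, we prove that its optimal exponential decay rate converges at speed $O(1/h)$, and that one controller reading $O(\varepsilon^{-1}\log\varepsilon^{-1})$ states is within $\varepsilon$ of the optimal rate for every delay longer than its window. Two analytical case studies show that the rate estimates have the best possible order at small noise, and that the converse fails without noise.

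## 1 Introduction

A state delay turns a low-dimensional control problem into a high-dimensional one. If the next state depends on $x_k$ and $x_{k-h}$, every intermediate state will eventually act on the system, and an optimal safety controller may need all of them. Dynamic programming and finite abstractions must then work with $h+1$ copies of the state set.

*Control barrier certificates* (CBC) replace exact computation by inequalities on a single function (Kushner 1967; Prajna et al. 2007). For a fixed system, their conservatism is well studied. Converse theorems exist for deterministic systems (Ratschan 2018) and stochastic ones (Xue 2024; Xue and Ong 2026), and certificates can be viewed as relaxations of dynamic programming (Laurenti and Lahijanian 2023). For a delayed system, however, this approach gives a different function of $h+1$ states for each $h$.

**Related literature on time-delayed systems.** Barrier functionals for deterministic delayed systems were developed by Prajna and Jadbabaie (2005) and Kiss et al. (2023), and a data-driven design by Akbarzadeh et al. (2026b). Our starting point is the work of Akbarzadeh et al. (2026a) on stochastic polynomial systems. Their certificates have the form

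$$g(x_k)+\sum_{i=1}^{h}\tilde g(x_{k-i}).\tag{1.1}$$

The sum telescopes along trajectories, so their conditions involve two states whatever the delay. Those conditions are sufficient, and they leave open whether a reduction of this kind must sacrifice safety. Zhang et al. (2027) give sound finite-memory bounds for general history-dependent systems. The closest necessity result that we know concerns stability of *linear deterministic* systems: Bliman (2002) showed that a hierarchy of enlarged Lyapunov–Krasovskii inequalities characterizes strong delay-independent stability. We know of no counterpart for nonlinear stochastic controller synthesis.

**Key contributions.** We let $\tilde g$ in (1.1) depend on $r$ consecutive states, and $g$ on the $r$ newest and $r$ oldest states. The resulting conditions involve $2r+1$ states and do not contain $h$. For continuous dynamics, compact state and input sets, and nondegenerate Gaussian noise, we prove the following.

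1. Unstructured certificates of size $O(h)$, available for infinitely many delays, can be replaced by one windowed certificate. The initial level is unchanged and the loss in rate is arbitrarily small (Theorem 3.3).
2. Up to such a loss, windowed certificates exist exactly when the expected number of violations can be bounded uniformly in large delays, with a transient of order $h$ from arbitrary histories (Theorem 4.1).
3. The optimal decay rate of the safety probability converges at speed $O(1/h)$. A window of length $r$ comes within $O(r^{-1}\log r)$ of the optimum over all causal controllers, for every $h\ge r$ (Theorem 4.3).

The proofs adapt several known ideas. Treating each delay period as a row of a lattice goes back to Arecchi et al. (1992), and cutting a lattice into blocks is standard in statistical mechanics (Ruelle 1969). Replacing almost additive functions by sliding sums is familiar from thermodynamic formalism (Cuneo 2020). Minima of iterates are a standard device for monotone homogeneous maps (Gaubert and Gunawardena 2004). We also use maximal coupling (Lindvall 1992) and markers, as in symbolic dynamics (Lind and Marcus 1995).

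**Organization.** Section 2 defines the systems and the safety criteria. Section 3 introduces windowed certificates and proves the main theorem. Section 4 compares them with arbitrary controllers. Section 5 contains the case studies, and Section 6 concludes.

**Notation and Preliminaries.** An element $\mathbf x\in X^j$ is a *word* of length $j$. Its $i$-th entry is $\mathbf x_i$, its subword from position $i$ to position $l$ is $\mathbf x_{i:l}$, and juxtaposition denotes concatenation. We write $t^+=\max\{t,0\}$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R^n$. The *oscillation* of a function is its supremum minus its infimum. All functions on the spaces $X^j$ are bounded and Borel.

## 2 Problem Formulation

### 2.1 Stochastic Nonlinear Time-delayed Systems

**Definition 2.1 (System).** For a delay $h\ge1$, the system $\Sigma_h$ is

$$\xi_{k+1}=f(x_k,x_{k-h},u_k)+Ew_k,\qquad x_{k+1}=\Pi(\xi_{k+1}),\tag{2.1}$$

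where

- the state set $X\subset\mathbb R^n$ is compact, and the input set $U$ is a nonempty compact metric space;
- $f:X^2\times U\to\mathbb R^n$ is continuous;
- the $w_k$ are independent $\mathcal N(0,\mathbf I_n)$ vectors, and $E$ is invertible;
- the unsafe set $X_b\subset X$ is Borel, and the safe set $S=X\setminus X_b$ has $|S|>0$;
- $X_a\subseteq S$ is the initial set, which may be empty;
- $\Pi:\mathbb R^n\to X$ is Borel and equals the identity on $S$.

The history at time $k$ is $\mathbf x(k)=(x_{k-h},\dots,x_k)$, listed oldest first. A *controller* is any causal, possibly randomized, rule for choosing $u_k\in U$.

The map $\Pi$ models saturation or recovery, and has no effect before the first exit from $S$. Thus (2.1) covers the polynomial systems of Akbarzadeh et al. (2026a) when $E$ is invertible and $X,U$ are compact.

**Definition 2.2 (Safety Criteria).** A *violation* occurs at step $k$ if $\xi_k\notin S$. Let $\nu_T$ count the violations in steps $1,\dots,T$. The *risk* over horizon $T$ is

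$$\text{(P)}\quad J_T=-\log\mathbb P\{\nu_T=0\},\qquad\text{or}\qquad\text{(V)}\quad J_T=\mathbb E[\nu_T].$$

Criterion (P) measures the usual safety probability and does not depend on $\Pi$. Criterion (V) suits systems that keep operating after a violation. In both cases $\mathbb P\{\nu_T=0\}\ge1-J_T$. Statements that name no criterion hold for both.

Let $p(\xi\mid x,y,u)$ be the density of $f(x,y,u)+Ew$. The noise enters our estimates through

$$\kappa=\log\frac{\sup_{S\times X^2\times U}p}{\inf_{S\times X^2\times U}p},\qquad \delta=\min_{x,y,x',y',u}\int\min\{p(\xi\mid x,y,u),\,p(\xi\mid x',y',u)\}\,d\xi .$$

By compactness, $\kappa<\infty$ and $\delta>0$.

### 2.2 Control Barrier Certificates

For $\varphi:X\to\mathbb R$, define

$$\mathcal M_{x,y}\varphi=\begin{cases}\displaystyle\min_{u\in U}\Big(-\log\int_S e^{-\varphi(\xi)}p(\xi\mid x,y,u)\,d\xi\Big)&\text{for (P)},\\[3mm] \displaystyle\min_{u\in U}\int\big[\mathbf 1_{\{\xi\notin S\}}+\varphi(\Pi\xi)\big]p(\xi\mid x,y,u)\,d\xi&\text{for (V)}.\end{cases}$$

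This operator is monotone and commutes with the addition of constants. With $c_0=\max_{x,y}\mathcal M_{x,y}0$, it satisfies

$$\inf\varphi\le\mathcal M_{x,y}\varphi\le c_0+\sup\varphi.$$

The density depends continuously on $(x,y,u)$ in $L^1$. Hence the minimized expression is continuous in $(x,y,u)$, uniformly over bounded families of $\varphi$. In particular, Borel minimizers exist, and $\mathcal M$ preserves Borel measurability and joint continuity in parameters. For (P),

$$|\mathcal M_{x,y}\varphi-\mathcal M_{x',y'}\varphi|\le\kappa.\tag{2.2}$$

The Bellman operator of $\Sigma_h$ acts on functions on $X^N$, with $N=h+1$, by

$$\mathcal TF(\mathbf x)=\mathcal M_{\mathbf x_N,\mathbf x_1}\big[z\mapsto F(\mathbf x_{2:N}z)\big].$$

By finite-horizon dynamic programming (Hernández-Lerma and Lasserre 1996), $\mathcal T^T0(\mathbf x)$ is the minimum of $J_T$ over all controllers when $\mathbf x(0)=\mathbf x$.

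**Definition 2.3 (CBC).** Let $\gamma,\eta\ge0$. A function $B:X^{h+1}\to[0,\infty)$ is a $(\gamma,\eta)$-CBC for $\Sigma_h$ if

$$B\le\gamma\ \text{ on }X_a^{h+1},\qquad \mathcal TB\le B+\eta\ \text{ on }X^{h+1}.$$

We call $\gamma$ its *level* and $\eta$ its *rate*.

**Proposition 2.4 (Safety Guarantee).** Let $B$ be a $(\gamma,\eta)$-CBC. Under a feedback attaining the minimum in $\mathcal TB$, we have $J_T\le B(\mathbf x(0))+\eta T$ for all $T$. In particular, $\mathbb P\{\nu_T=0\}\ge1-\gamma-\eta T$ when $\mathbf x(0)\in X_a^{h+1}$.

**Proof.** For (V), $\nu_k+B(\mathbf x(k))-\eta k$ is a supermartingale. For (P), $\mathbf 1_{\{\nu_k=0\}}e^{\eta k-B(\mathbf x(k))}$ is a submartingale. Take expectations and use $B\ge0$. ∎

> **Problem 2.5.** Suppose that a safety guarantee is achievable for long delays, using certificates and controllers that depend on the delay and on the whole history. Determine whether it is also achievable with one certificate and one time-invariant controller, specified by functions of a number of states that does not depend on the delay.

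## 3 Windowed Krasovskii Control Barrier Certificates

**Definition 3.1 (W-KCBC).** Functions $g:X^{2r}\to[0,\infty)$ and $\tilde g:X^r\to[0,\infty)$ form a *$(\gamma,\eta)$-windowed Krasovskii CBC* (W-KCBC) with window $r$ if

$$g\le\gamma\ \text{ on }X_a^{2r},\qquad\tilde g=0\ \text{ on }X_a^r,\tag{3.1a}$$

and, for all $\mathbf a\in X^{r+1}$ and $\mathbf b\in X^r$,

$$\mathcal M_{\mathbf b_r,\mathbf a_1}\big[z\mapsto g(\mathbf a_{2:r+1},\mathbf b_{2:r}z)\big]-g(\mathbf a_{1:r},\mathbf b)+\tilde g(\mathbf b)-\tilde g(\mathbf a_{1:r})\le\eta.\tag{3.1b}$$

Its *safety controller* is a Borel minimizer $u(\mathbf a,\mathbf b)$ in (3.1b), evaluated at the $r+1$ oldest and the $r$ newest states.

**Proposition 3.2.** Let $(g,\tilde g)$ be a $(\gamma,\eta)$-W-KCBC. For every $h\ge r$, with $N=h+1$,

$$B(\mathbf x)=g(\mathbf x_{1:r},\mathbf x_{N-r+1:N})+\sum_{i=1}^{N-r}\tilde g(\mathbf x_{i:i+r-1})\tag{3.2}$$

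is a $(\gamma,\eta)$-CBC for $\Sigma_h$, and $B\le CN$ with $C$ independent of $h$.

**Proof.** One step adds $\tilde g(\mathbf x_{N-r+1:N})$ to the sum and removes $\tilde g(\mathbf x_{1:r})$. Hence $\mathcal TB-B$ is the left side of (3.1b) at $\mathbf a=\mathbf x_{1:r+1}$ and $\mathbf b=\mathbf x_{N-r+1:N}$. The other claims are immediate. ∎

The form (1.1) is (3.2) with $r=1$ and $g$ independent of its first argument. Our main result reverses Proposition 3.2.

**Theorem 3.3 (Delay-Uniform Converse).** Consider the systems of Definition 2.1. Suppose that, for every $h$ in an infinite set $\mathcal H$, the system $\Sigma_h$ has a $(\gamma,\eta)$-CBC $B_h\le C(h+1)$, where $\gamma,\eta,C$ do not depend on $h$.

1. For every $\varepsilon>0$ there is a continuous $(\gamma,\eta+\varepsilon)$-W-KCBC.
2. If $\mathcal H$ contains all large integers, its window can be taken $O(\varepsilon^{-6})$ for (P) and $O(\varepsilon^{-7})$ for (V).
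3. If the levels of the $B_h$ are only assumed to be $o(h)$, then part 1 holds with some finite level in place of $\gamma$.

The resulting certificate is valid for every $h\ge r$, including delays outside $\mathcal H$. The bound $B_h\le C(h+1)$ is necessary, by Proposition 3.2. For (P) it can always be arranged (Lemma 4.2).

### 3.1 Opening the Delay Loop

We first treat the delayed states as a given input word. Let $F$ be a function on $X^j$, and let $x\in X$ and $\mathbf y\in X^j$. Set $F_j=F$ and

$$F_i(\mathbf z)=\mathcal M_{\mathbf z_i,\mathbf y_{i+1}}\big[z\mapsto F_{i+1}(\mathbf zz)\big],\qquad \mathbf z\in X^i,\quad 0\le i<j,\tag{3.3}$$

with the convention $\mathbf z_0=x$. Write $\mathcal R_xF(\mathbf y)=F_0$ and $\mathcal RF(\mathbf y)=\sup_x\mathcal R_xF(\mathbf y)$. For $F$ on $X^N$ and $j\le N$,

$$\mathcal T^jF(\mathbf x)=\mathcal R_{\mathbf x_N}\big[\mathbf z\mapsto F(\mathbf x_{j+1:N}\mathbf z)\big](\mathbf x_{1:j}).\tag{3.4}$$

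Since $\mathcal M$ is monotone and commutes with constants, we also have, for words of matching lengths,

$$F(\mathbf z\mathbf z')\le G(\mathbf z)+G'(\mathbf z')\ \ \forall\,\mathbf z,\mathbf z'\quad\Longrightarrow\quad\mathcal RF(\mathbf y\mathbf y')\le\mathcal RG(\mathbf y)+\mathcal RG'(\mathbf y').\tag{3.5}$$

A CBC on $X^L$ controls $\mathcal R_xB(\mathbf y)$ only for $x=\mathbf y_L$. The next lemma uses the noise to remove this restriction.

**Lemma 3.4 (Open-Loop Certificate).** Let $B\le CL$ be a CBC of rate $\eta$ on $X^L$. There is a continuous $\phi$ with $0\le\phi\le B$ and

$$\mathcal R\phi\le\phi+\eta L+\beta_L,$$

where $\beta_L=\kappa$ for (P) and $\beta_L=(C+2/\delta)\sqrt L$ for (V).

**Proof.** We may assume that $B$ is continuous. To see this, apply the monotone map $F\mapsto(\mathcal TF-\eta)^+$ to $B$ a total of $L$ times. The iterates decrease, so each is a CBC of rate $\eta$ lying below $B$. After $L$ steps the history enters only through the subscripts of $\mathcal M$, so the result is continuous.

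For (P), take $\phi=B$. By (2.2) and (3.4), $\mathcal RB\le\mathcal T^LB+\kappa\le B+\eta L+\kappa$.

For (V), put $\theta=\sqrt L$ and

$$\phi(\mathbf z)=\min_{0\le d\le L}\ \min_{\mathbf v\in X^d}\big[\theta d+B(\mathbf v\,\mathbf z_{d+1:L})\big].$$

Then $\phi$ is continuous and $0\le\phi\le B$. Fix $x$ and $\mathbf y$, and write $\phi(\mathbf y)=\theta d+B(\mathbf y')$, where $\mathbf y'_i=\mathbf y_i$ for $i>d$. Since $\theta d\le CL$, we have $d\le C\sqrt L$.

Let $V_i$ and $W_i$ be the functions in (3.3) for $\mathcal R_x\phi(\mathbf y)$ and $\mathcal R_{\mathbf y'_L}B(\mathbf y')$, respectively. Put $\overline V_i=\max V_i$ and $\underline W_i=\min W_i$. Then

$$\overline V_i\le1+\overline V_{i+1},\qquad\underline W_{i+1}\le\underline W_i,\qquad W_0\le B(\mathbf y')+\eta L.$$

For $i>d$, let $\omega_i(z)=\min_{\mathbf v\in X^{i-1}}W_i(\mathbf vz)$. After position $i$ the two recursions use the same delayed states. The definition of $\phi$ therefore gives

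$$V_i(\mathbf z)\le\theta i+\omega_i(\mathbf z_i).$$

Now let $d\le i<L$. Choose a prefix and an input attaining $\underline W_i$, and apply the same input at a prefix attaining $\overline V_i$. The two laws of the next state dominate a common measure $\mu$ of mass $\delta$. Consequently,

$$\begin{aligned}\overline V_i&\le1+\delta\theta(i+1)+\textstyle\int\omega_{i+1}\,d\mu+(1-\delta)\overline V_{i+1},\\ \underline W_i&\ge\textstyle\int\omega_{i+1}\,d\mu+(1-\delta)\underline W_{i+1}.\end{aligned}$$

Thus $e_i=\overline V_i-\underline W_i$ satisfies $e_i\le1+\delta\theta(i+1)+(1-\delta)e_{i+1}$. Also $e_L\le\theta L$. Backward induction gives $e_i\le\theta i+(1+\theta)/\delta$ for $d\le i\le L$. Finally,

$$V_0\le d+e_d+\underline W_d\le\phi(\mathbf y)+\eta L+d+\frac{1+\theta}{\delta}\le\phi(\mathbf y)+\eta L+\beta_L.\qquad∎$$

### 3.2 Construction of the W-KCBC and Safety Controller

Fix a length $N$ and a function $\psi$ on $X^s$. For $s\le q<N$, define

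$$\Psi_q(\mathbf x)=\sum_{i=1}^{N-q}\psi(\mathbf x_{i:i+s-1}).$$

A function on $X^N$ is *$(l,q)$-local* if it depends only on the first $l$ and the last $q$ entries.

**Lemma 3.5 (One-Step Conditions).**

1. Let $l,q\ge s$ and $l+q<N$. If $F-\Psi_q$ is $(l,q)$-local, then $\mathcal TF-\Psi_q$ is $(l+1,q)$-local.
2. Suppose that for each $\mathbf x$ some $j\in\{1,\dots,K\}$ satisfies $\mathcal T^jF(\mathbf x)\le F(\mathbf x)+j\eta$. Then $B=\min_{0\le j<K}(\mathcal T^jF-j\eta)$ satisfies $\mathcal TB\le B+\eta$.
3. Let $r\ge s$ and $N\ge2r+1$. If $B-\Psi_r$ is $(r,r)$-local and $\mathcal TB\le B+\eta$, then $g=B-\Psi_r$ and $\tilde g(\mathbf a)=\psi(\mathbf a_{1:s})$ satisfy (3.1b).

**Proof.** For a successor $\mathbf x'=\mathbf x_{2:N}z$,

$$\Psi_q(\mathbf x')-\Psi_q(\mathbf x)=\psi(\mathbf x_{N-q+1:N-q+s})-\psi(\mathbf x_{1:s}).\tag{3.6}$$

The right side is $(s,q)$-local and independent of $z$, which proves part 1.

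For part 2, monotonicity gives $\mathcal TB-\eta\le\min_{1\le j\le K}(\mathcal T^jF-j\eta)$. This minimum is at most $F$ by hypothesis, and hence at most $B$.

Part 3 follows from the computation in Proposition 3.2, because every pair $(\mathbf a,\mathbf b)$ occurs at the two ends of some word of length $N$. ∎

**Proof of Theorem 3.3.** We may assume $\varepsilon\le1$ and $C\ge\max\{1,c_0\}$. It suffices to obtain the rate $\eta+7\varepsilon$.

Choose $L$ with $L-1\in\mathcal H$ so large that $\beta_L$ and the level of $B_{L-1}$ are both at most $\varepsilon L$. Lemma 3.4 gives a continuous $\phi$ on $X^L$ with

$$0\le\phi\le CL,\qquad\phi\le\varepsilon L\ \text{ on }X_a^L,\qquad\mathcal R\phi\le\phi+(\eta+\varepsilon)L.\tag{3.7}$$

Define, in this order,

$$\begin{gathered}M=C^2/\varepsilon,\qquad\Delta=ML,\qquad s=\lceil\Delta/\varepsilon\rceil,\qquad K=s\lceil7C/\varepsilon\rceil,\\ \Gamma=(C+\eta+6\varepsilon)K,\qquad K_1=\lceil\Gamma/\varepsilon\rceil,\qquad r=s+K_1+\lceil CK_1/\varepsilon\rceil.\end{gathered}\tag{3.8}$$

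Note that $\Delta\le\varepsilon s\le Cs$ and $K\le K_1$. Fix $N\ge2r+1$ with $N-1\in\mathcal H$.

*Step 1: removing the block boundaries.* For a word $\mathbf y$ of any length $j\ge0$, let

$$\Phi(\mathbf y)=\min_{\mathcal I}\Big[\sum_{I\in\mathcal I}\phi(\mathbf y_I)+M\,t(\mathcal I)\Big].\tag{3.9}$$

Here $\mathcal I$ ranges over families of disjoint intervals of length $L$ in $\{1,\dots,j\}$, and $t(\mathcal I)$ counts the uncovered positions. Tiling from the left gives

$$0\le\Phi\le Cj+\Delta\ \text{ on }X^j,\qquad\Phi\le\varepsilon j+\Delta\ \text{ on }X_a^j.\tag{3.10}$$

Joining two families, or deleting the one interval that crosses a junction, gives

$$\Phi(\mathbf y\mathbf y')\le\Phi(\mathbf y)+\Phi(\mathbf y')\le\Phi(\mathbf y\mathbf y')+\Delta.\tag{3.11}$$

Let $\mathcal I$ be optimal for $\mathbf y$. By (3.10), $Mt(\mathcal I)\le Cj+\Delta$, so $c_0t(\mathcal I)\le\varepsilon j+\Delta$. Use this same family to bound $\Phi(\mathbf z)$ from above for every $\mathbf z\in X^j$, and apply (3.5). Each interval is handled by (3.7), and each uncovered position contributes at most $M+c_0$. We obtain

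$$\mathcal R\Phi(\mathbf y)\le\Phi(\mathbf y)+(\eta+2\varepsilon)j+\Delta.\tag{3.12}$$

*Step 2: the Krasovskii sum.* On $X^s$, set

$$\psi=(\Phi/s-2\varepsilon)^+.$$

By (3.10), $0\le\psi\le C$, and $\psi=0$ on $X_a^s$.

Consider $K$ consecutive windows of a word $\mathbf v$, the first starting at position $i_0$. Group them by starting position modulo $s$. Each group tiles a subword of length $K$. Hence (3.11) and $K\Delta/s\le\varepsilon K$ give

$$-2\varepsilon K\le\sum_{i=i_0}^{i_0+K-1}\psi(\mathbf v_{i:i+s-1})-\frac1s\sum_{i=i_0}^{i_0+s-1}\Phi(\mathbf v_{i:i+K-1})\le\varepsilon K.\tag{3.13}$$

Suppose that two subwords of length $K$ start at most $s$ positions apart, and let $\mathbf c$ be their common part. By (3.10) and (3.11), both have $\Phi$-value in $[\Phi(\mathbf c)-\Delta,\ \Phi(\mathbf c)+Cs+\Delta]$. Their values therefore differ by at most $3Cs$.

Now take $\mathbf v=\mathbf x\mathbf z$ with $\mathbf x\in X^N$ and $\mathbf z\in X^K$. In passing from $\mathbf x$ to $\mathbf x_{K+1:N}\mathbf z$, the sum $\Psi_s$ gains the $K$ windows starting from $i_0=N-s+1$ and loses those starting from $i_0=1$. By (3.13) and the last observation,

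$$\Psi_s(\mathbf x_{K+1:N}\mathbf z)\le\Psi_s(\mathbf x)+\Phi(\mathbf z)-\Phi(\mathbf x_{1:K})+3\varepsilon K+6Cs.$$

Combining this with (3.4), (3.12) and $\Delta+6Cs\le7Cs\le\varepsilon K$ yields

$$\mathcal T^K\Psi_s\le\Psi_s+(\eta+6\varepsilon)K.$$

*Step 3: a one-step inequality.* Define

$$B^{(1)}=\Gamma+\min_{0\le j<K}\big[\mathcal T^j\Psi_s-j(\eta+6\varepsilon)\big].$$

By Lemma 3.5, $\mathcal TB^{(1)}\le B^{(1)}+\eta+6\varepsilon$, and $B^{(1)}-\Psi_s$ is $(s+K,s)$-local. By (3.6), $\mathcal T\Psi_s\ge\Psi_s-C$, and therefore

$$0\le B^{(1)}-\Psi_s\le\Gamma.$$

*Step 4: postponing the newest terms.* It remains to lower the level from $\Gamma$ to $\gamma$. Put

$$\widehat\Psi=\max_{s\le q\le r}\big[\Psi_q-\varepsilon(r-q)\big],\qquad B^{(2)}=B^{(1)}-\Psi_s+\widehat\Psi.$$

Then $B^{(2)}-\Psi_r$ is nonnegative and $(s+K,r)$-local.

Let $\mathbf x'$ be a successor of $\mathbf x$. For $q>s$,

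$$\Psi_q(\mathbf x')=\Psi_{q-1}(\mathbf x)-\psi(\mathbf x_{1:s})\le\Psi_{q-1}(\mathbf x)+\Psi_s(\mathbf x')-\Psi_s(\mathbf x).$$

Treating the term $q=s$ directly, we conclude that

$$\widehat\Psi(\mathbf x')-\Psi_s(\mathbf x')\le\widehat\Psi(\mathbf x)-\Psi_s(\mathbf x)+\varepsilon.$$

Hence $\mathcal TB^{(2)}\le B^{(2)}+\eta+7\varepsilon$.

Let $Y_t=X_a^{N-t}\times X^t$. These sets increase with $t$, and successors of points of $Y_t$ lie in $Y_{t+1}$. On $Y_{K_1}$ we have $\Psi_q=0$ for $q\ge s+K_1$, while $\Psi_q\le CK_1\le\varepsilon(r-q)$ for smaller $q$. Thus

$$\widehat\Psi=\Psi_r=0\quad\text{and}\quad B^{(2)}\le\Gamma\qquad\text{on }Y_{K_1}.\tag{3.14}$$

*Step 5: recovering the level.* Define

$$\mathcal QF=\max\{\Psi_r,\ \mathcal TF-\eta-7\varepsilon\},\qquad B=\mathcal Q^{K_1}B^{(2)}.$$

The map $\mathcal Q$ is monotone and $\mathcal QB^{(2)}\le B^{(2)}$. Therefore $\Psi_r\le B\le B^{(2)}$ and $\mathcal TB\le B+\eta+7\varepsilon$. By Lemma 3.5(1), $B-\Psi_r$ is $(s+K+K_1,r)$-local, and hence $(r,r)$-local.

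Lemma 3.5(3) now gives nonnegative functions $g,\tilde g$ satisfying (3.1b) with rate $\eta+7\varepsilon$. They are continuous, since every operation above preserves continuity. Moreover, $\tilde g=0$ on $X_a^r$, and $g\le\Gamma$ on $X_a^{2r}$ by (3.14). This proves part 3.

For part 1, we compare with the given certificate $B_{N-1}$. We claim that

$$\mathcal Q^jB^{(2)}\le B_{N-1}+(\Gamma-j\varepsilon)^+\quad\text{on }Y_{K_1-j},\qquad0\le j\le K_1.$$

The case $j=0$ follows from (3.14). The induction step uses $\mathcal TB_{N-1}\le B_{N-1}+\eta$, together with $\Psi_r=0\le B_{N-1}$ on $Y_{K_1}$. At $j=K_1$ we get $B\le B_{N-1}\le\gamma$ on $X_a^N$. Hence $g\le\gamma$ on $X_a^{2r}$.

Finally, (3.8) gives $r=O(L\varepsilon^{-5})$. Under the hypothesis of part 2, we can take $L=O(\varepsilon^{-1})$ for (P) and $L=O(\varepsilon^{-2})$ for (V). ∎

**Corollary 3.6 (Polynomial Certificates).** Under the hypotheses of Theorem 3.3(1), for every $\varepsilon>0$ there is a $(\gamma+\varepsilon,\eta+\varepsilon)$-W-KCBC in which $g$ is a polynomial and $\tilde g$ is the positive part of a polynomial.

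**Proof.** Take a continuous $(\gamma,\eta+\varepsilon/3)$-W-KCBC $(g,\tilde g)$. By the Weierstrass theorem, there are polynomials with $g\le P\le g+\varepsilon/3$ and $\tilde g-\varepsilon/3\le\tilde P\le\tilde g$. The function $\tilde P^+$ vanishes on $X_a^r$. Replacing $(g,\tilde g)$ by $(P,\tilde P^+)$ raises the left side of (3.1b) by at most $2\varepsilon/3$. ∎

Algorithm 1 summarizes the construction.

> **Algorithm 1.** Construction of a W-KCBC and its safety controller
>
> **Require:** $\varepsilon\in(0,1]$ and a CBC of rate $\eta$ on $X^L$, bounded by $CL$ with $C\ge\max\{1,c_0\}$, such that its level and $\beta_L$ are at most $\varepsilon L$.
>
> 1. Compute $\phi$ by Lemma 3.4, and the constants in (3.8).
> 2. Compute $\Phi$ on $X^s$ by (3.9), and set $\psi=(\Phi/s-2\varepsilon)^+$.
> 3. Compute $B^{(1)}$, $B^{(2)}$ and $B$ on $X^{2r+1}$.
>
> **Ensure:** $g=B-\Psi_r$, $\tilde g(\mathbf a)=\psi(\mathbf a_{1:s})$ and a minimizer in (3.1b), with rate $\eta+7\varepsilon$ for all $h\ge r$.

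## 4 Comparison with Arbitrary Controllers

Theorem 3.3 compares certificates with certificates. We now compare W-KCBC with the actual performance of all causal controllers.

### 4.1 Expected Number of Violations

**Theorem 4.1 (Necessary and Sufficient Condition).** For the systems of Definition 2.1, criterion (V) and $\eta\ge0$, the following are equivalent.

**(a)** For every $\eta'>\eta$ there are constants $\gamma,C>0$ and infinitely many delays $h$ with the following property. From each initial history, some controller achieves, for all $T$,

$$\mathbb E[\nu_T]\le\begin{cases}\gamma+\eta'T&\text{if }\mathbf x(0)\in X_a^{h+1},\\ C(h+1)+\eta'T&\text{otherwise.}\end{cases}$$

**(b)** For every $\eta'>\eta$ there is a continuous W-KCBC with rate $\eta'$ and some finite level.

**Proof.** Propositions 2.4 and 3.2 show that (b) implies (a). Assume (a), fix $\eta'>\eta$ and $\varepsilon>0$, and let $\mathcal H$ be the corresponding set of delays. We may assume $C\ge\gamma$.

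*Step 1: ignoring the initial set.* For $h\in\mathcal H$ and $K=\lceil C/\varepsilon\rceil(h+1)$, we have $\mathcal T^K0\le(\eta'+\varepsilon)K$. Apply Lemma 3.5(2) with $F=0$, and add the constant $(\eta'+\varepsilon)K$. The result is a nonnegative function of size $O(h)$ satisfying the CBC inequality with rate $\eta'+\varepsilon$.

Put $\eta_1=\eta'+2\varepsilon$. Theorem 3.3 with $X_a=\emptyset$, followed by Proposition 3.2, gives a constant $C'>0$ and, for every large $N$, a function $B^0$ on $X^N$ with

$$0\le B^0\le C'N,\qquad\mathcal TB^0\le B^0+\eta_1.$$

*Step 2: lowering the level.* Let $A=\lceil C'/\varepsilon\rceil$. Set $F_{AN}=B^0$ and $F_t=(\mathcal TF_{t+1}-\eta_1)^+$ for $t<AN$. Then $F_0\le B^0$ is a CBC of rate $\eta_1$.

Under any controller, let $\tau$ be the first $t$ with $F_t(\mathbf x(t))=0$, capped at $AN$. The process $\nu_t-\eta_1t+F_t(\mathbf x(t))$, stopped at $\tau$, is a submartingale. Also $F_\tau(\mathbf x(\tau))\le\varepsilon\tau$. Therefore

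$$F_0(\mathbf x(0))\le\mathbb E\Big[\max_{0\le t\le AN}(\nu_t-\eta't)\Big].\tag{4.1}$$

This holds in any filtration in which the inputs are adapted and the successors have the conditional law prescribed by (2.1).

*Step 3: imitating independent copies.* Take $N=L^2$ with $L-1\in\mathcal H$. Split $\mathbf x(0)\in X_a^N$ into $L$ blocks of length $L$. From each block, start an independent copy of $\Sigma_{L-1}$ under the controller given by (a).

For $1\le a\le A$ and $1\le b,i\le L$, pair step

$$t=(a-1)N+(b-1)L+i$$

of $\Sigma_{N-1}$ with step $(a-1)L+i$ of copy $b$. Apply the copy's input to $\Sigma_{N-1}$, and couple the two successors $\xi$ maximally. Given the past, they agree with probability at least $\delta$. They agree almost surely if their current and delayed states agree. Each copy keeps its own transition law given the joint past, so the copies remain independent.

Fix $b$. Let $d_a$ be the last position $i$ at which the successors differ in pass $a$, with $d_a=0$ if there is none, and put $d_0=0$. Beyond position $d_{a-1}$ the delayed states agree. A single agreement there thus persists to the end of the block, and $\mathbb E[d_a]\le\mathbb E[d_{a-1}]+1/\delta$. The total number $D$ of disagreements therefore satisfies $\mathbb E[D]\le A^2L/\delta$.

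Let $\zeta_{a,b}$ be the number of violations of copy $b$ in its first $aL$ steps, minus $\eta'aL$. For fixed $a$, these variables are independent, with mean at most $\gamma$ and standard deviation at most $AL$. For $t$ as above,

$$\nu_t-\eta't\le\sum_{b'<b}\zeta_{a,b'}+\sum_{b'\ge b}\zeta_{a-1,b'}+L+D.$$

By Doob's $L^2$ inequality, the maximum over $b$ of the absolute value of either centered sum has expectation at most $2AL^{3/2}$. There are $2A$ such maxima. Hence (4.1) gives

$$F_0\le(\gamma+1+A^2/\delta)L+4A^2L^{3/2}=o(N)\qquad\text{on }X_a^N.$$

Theorem 3.3(3), applied to the delays $L^2-1$, yields a continuous W-KCBC of rate $\eta'+3\varepsilon$. Since $\eta'>\eta$ and $\varepsilon>0$ were arbitrary, (b) follows. ∎

### 4.2 Safety Probability

For criterion (P), no hypothesis on transients is needed.

**Lemma 4.2 (Optimal Rate).** Consider (P), and let $L=h+1$. The limit

$$\lambda_h=\lim_{T\to\infty}-\frac1T\log\sup_{\text{controllers}}\mathbb P\{\nu_T=0\}$$

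exists and is independent of the initial history. There is a function $\phi_L:X^L\to[0,\kappa L]$, with oscillation at most $2\kappa$ in each entry, such that $\mathcal T\phi_L\le\phi_L+\lambda_h$. If $B$ is a $(\gamma,\eta)$-CBC for $\Sigma_h$, then $\eta\ge\lambda_h$, and $\min\{B,\phi_L\}$ is a $(\gamma,\eta)$-CBC bounded by $\kappa L$.

**Proof.** Let $v_T=\mathcal T^T0$. The initial history enters only the first $L$ steps, and each of its entries enters at most two steps. By (2.2), $v_T$ has oscillation at most $\kappa L$, and at most $2\kappa$ in each entry.

The sequence $\sup v_T$ is subadditive and $\inf v_T$ is superadditive. After division by $T$ they have a common limit $\lambda_h$, and $\inf v_T\le\lambda_hT\le\sup v_T$. Hence $|v_T-\lambda_hT|\le\kappa L$, and

$$\phi_L=\kappa L+\inf_{T\ge0}(v_T-\lambda_hT)$$

has the stated properties. The last assertion follows from Proposition 2.4 and the monotonicity of $\mathcal T$. ∎

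**Theorem 4.3 (Delay-Uniform Optimality).** For the systems of Definition 2.1 and criterion (P), there is a number $\lambda_\infty$ such that

$$|\lambda_h-\lambda_\infty|\le\frac{\kappa}{h+1}\qquad\text{for all }h\ge1.\tag{4.2}$$

Taking $X_a=\emptyset$, for every $L\ge2$ there is a W-KCBC, not necessarily continuous, with window $5L$ and rate

$$\eta_L=\lambda_\infty+\frac{18\kappa+2+2\log(4L)}{L}.$$

For every $h\ge5L$ and every initial history, its controller satisfies

$$\limsup_{T\to\infty}-\frac1T\log\mathbb P\{\nu_T=0\}\le\lambda_h+\frac{19\kappa+2+2\log(4L)}{L}.$$

**Proof.** *Step 1: convergence.* For $F$ on $X^L$, let $F^{\oplus m}$ be the function on $X^{mL}$ that sums $F$ over $m$ consecutive blocks. By (2.2), $|\mathcal R_xF-\mathcal T^LF|\le\kappa$ for every $x$. Evaluating the blocks from last to first gives

$$\big|\mathcal T^{mL}(F^{\oplus m})-(\mathcal T^LF)^{\oplus m}\big|\le m\kappa.$$

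Iterating from $F=0$ yields $|\lambda_{mL-1}-\lambda_{L-1}|\le\kappa/L$. Comparing two lengths with their product shows that $(\lambda_h)$ is Cauchy. Letting $m\to\infty$ proves (4.2).

*Step 2: marked words.* Partition $S$ into Borel sets $S_0,S_1,S_2$ with

$$|S_0|=|S_2|=|S|\,e^{-4\kappa}/(4L).$$

Call a word *marked* if it lies in $S_0\times S_1^{j-2}\times S_2$ for some $L\le j<2L$. Distinct marked subwords of a word occupy disjoint positions.

Let $L\le j<2L$, and let $G$ be a function on $X^j$ with $G\le\phi_j$ on marked words. We claim that

$$\mathcal RG(\mathbf y)\le\phi_j(\mathbf y)+j\eta_L\qquad\text{for every }\mathbf y\in X^j.\tag{4.3}$$

Consider the recursion (3.3) for $\mathcal R_x\phi_j(\mathbf y)$. Each function in it has oscillation at most $3\kappa$ in its last entry: $2\kappa$ from $\phi_j$ and $\kappa$ from the following step. Each integrand thus varies over $S$ by a factor of at most $e^{4\kappa}$.

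It follows that $S_0$ and $S_2$ each carry a fraction of the integral between $e^{-8\kappa}/(4L)$ and $1/(4L)$. The set $S_1$ carries a fraction at least $1-1/(2L)\ge e^{-1/L}$.

In the recursion for $G$, use the inputs that are optimal for $\phi_j$, and restrict the successive integrals to $S_0,S_1,\dots,S_1,S_2$. Both changes can only increase the value, and afterwards $G$ is evaluated only on marked words. Backward induction gives

$$\mathcal R_xG(\mathbf y)\le\mathcal R_x\phi_j(\mathbf y)+2\big(8\kappa+\log(4L)\big)+2.$$

By (2.2), Lemma 4.2 and (4.2),

$$\mathcal R_x\phi_j\le\phi_j+j\lambda_{j-1}+\kappa\le\phi_j+j\lambda_\infty+2\kappa.$$

Since $j\ge L$, this proves (4.3).

*Step 3: rewarding marked words.* Put $M=3\kappa L$. For a word $\mathbf x$ of any length, let $F(\mathbf x)$ be the sum of $\phi_j(\mathbf v)-Mj$ over all occurrences of marked subwords $\mathbf v$, where $j$ is the length of $\mathbf v$. All terms are nonpositive. Hence

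$$F(\mathbf x\mathbf x')\le F(\mathbf x)+F(\mathbf x'),$$

with equality when no marked subword crosses the junction.

Let $\mathbf y$ have length $j$. If $\mathbf y$ is marked, then (4.3) with $G=F+Mj$ gives

$$\mathcal RF(\mathbf y)\le F(\mathbf y)+j\eta_L.\tag{4.4}$$

Suppose instead that $\mathbf y$ is not marked, that $L\le j<3L$, and that $\mathbf y$ has at most one marked subword. Then $F(\mathbf y)\ge-M(j-1)$. Split $\mathbf y$ into one or two pieces with lengths in $[L,2L)$. By (3.5) and (4.3),

$$\mathcal RF(\mathbf y)\le\kappa j-Mj+j\eta_L\le-M(j-1)+j\eta_L.$$

So (4.4) holds in this case too.

Now take $N\ge10L+1$ and $\mathbf x\in X^N$. If no marked subword starts in the first $L$ positions, let $j=L$. Otherwise, let $j$ be the last position of the first marked subword. In both cases $L\le j<3L$, the prefix $\mathbf x_{1:j}$ satisfies (4.4), and no marked subword crosses its end. By (3.4),

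$$\mathcal T^jF(\mathbf x)\le F(\mathbf x_{j+1:N})+\mathcal RF(\mathbf x_{1:j})\le F(\mathbf x)+j\eta_L.$$

*Step 4: the certificate.* Let $s=2L$. Let $\psi(\mathbf a)$ be the term contributed by the marked prefix of $\mathbf a\in X^s$, or zero if there is none. Then $F-\Psi_s$ is $(s,s)$-local.

Lemma 3.5 with $K=3L$ gives a function $B$ with $\mathcal TB\le B+\eta_L$, such that $B-\Psi_s$ is $(5L,2L)$-local. Thus $B-\Psi_{5L}$ is $(5L,5L)$-local, and Lemma 3.5(3) gives (3.1b). Adding constants makes $g$ and $\tilde g$ nonnegative without affecting (3.1b).

The final claim follows from Propositions 2.4 and 3.2, together with (4.2). ∎

### 4.3 Discussion

Akbarzadeh et al. (2026a) impose a level condition on unsafe histories instead of charging for violations. That form is easier to localize, because it can be truncated. Normalize the unsafe level to $1$ and count exits from $X$ as unsafe. The truncated certificate is then a function $b:S^N\to[0,1]$ with $\mathcal T_0b\le b+\eta$, where

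$$\mathcal T_0F(\mathbf x)=\min_u\mathbb E\big[\mathbf 1_{\{\xi\notin S\}}+\mathbf 1_{\{\xi\in S\}}F(\mathbf x_{2:N}\xi)\big].$$

Iterate $F\mapsto(\mathcal T_0F-\eta-\varepsilon)^+$ from $F=1$. The iterates decrease, and the $j$-th is at most $b+(1-j\varepsilon)^+$. For $j=\lceil1/\varepsilon\rceil\le h$, it is a certificate of rate $\eta+\varepsilon$ that lies below $b$ and depends only on the current state and the $j$ oldest states. Such a certificate says nothing beyond horizon $1/\eta$. The theorems above cover horizons on which the state passes through the delay arbitrarily many times, and this is where the Krasovskii sum is used.

The results are structural. The size of (3.1) does not depend on $h$, but solving it by gridding takes time exponential in $r$, and we do not claim a convex synthesis procedure. The constants deteriorate as the noise vanishes, and the windows supplied by the proofs are long when the tolerance is small. The controller is Borel and need not be polynomial. It reads only $2r+1$ states, but it must know which stored states are the oldest. We do not claim that the exponents in Theorem 3.3(2) are optimal.

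## 5 Case Studies

Both systems below are scalar and have no input.

### 5.1 Case study 1: Long windows are necessary

Let $q(t)=(3t-t^3)/2$, and consider the polynomial system

$$\xi_{k+1}=q\big((x_{k-h}-x_k)/2\big)+\sigma w_k,\qquad X=[-\tfrac54,\tfrac54],\qquad X_b=(-\tfrac34,\tfrac34),$$

under criterion (P). The mean of $\xi_{k+1}$ ranges over $[-1,1]$, so $\kappa=81/(32\sigma^2)$. Call a step *regular* if $|\sigma w_k|\le1/8$. A step is irregular with probability $\rho\le e^{-1/(128\sigma^2)}$.

Let $x_k,x_{k-h}\in S$. If their signs differ, the mean is within $13/128$ of $\operatorname{sgn}x_{k-h}$. A regular step is then safe, and the new state has the sign of $x_{k-h}$. If their signs agree, the mean has modulus at most $3/8$, and a regular step is a violation.

For odd $h$, a safe history with alternating signs keeps this form under regular steps. Hence $\lambda_h\le-\log(1-\rho)$ for odd $h$, and the same bound holds for $\lambda_\infty$.

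For even $h$, put $L=h+1$. Starting from a safe history, $L$ consecutive safe and regular steps would give both

$$\operatorname{sgn}x_{k+L}=(-1)^L\operatorname{sgn}x_k\qquad\text{and}\qquad\operatorname{sgn}x_{k+L}=\operatorname{sgn}x_k.$$

This is impossible because $L$ is odd. The probability of surviving $L$ steps is therefore at most $L\rho$, so $\lambda_h\ge-L^{-1}\log(L\rho)$.

If $\sigma^{-2}\ge1400\log L$, then $L\lambda_\infty\le2L\rho\le\log L$. For even $h$ we obtain

$$\lambda_h-\lambda_\infty\ge\frac1L\Big(\frac1{128\sigma^2}-2\log L\Big)\ge\frac{\kappa}{400(h+1)}.$$

Thus (4.2) cannot be improved, as a bound over all systems, by more than an absolute factor.

A W-KCBC with window $r$ is valid for the even delay in $\{r,r+1\}$. When $\sigma^{-2}\ge1400\log(r+2)$, its rate must therefore satisfy

$$\eta\ge\lambda_\infty+\frac{\kappa}{400(r+2)}.$$

In this regime, for windows $r=5L$ with $L\ge2$, Theorem 4.3 gives the matching upper bound $\lambda_\infty+O(\kappa/r)$. In particular, no fixed window is lossless. For $r=1$, the best certified rate diverges as $\sigma\to0$, although the true rate tends to zero for every odd delay.

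### 5.2 Case study 2: The converse fails without noise

Let $X=\{0,1,2\}+[-\tfrac14,\tfrac14]$, let $S=X_a=[\tfrac74,\tfrac94]$, and write $[x]$ for the nearest integer. Take $E=0$ and

$$f(x,y)=\begin{cases}2&\text{if }[x]=[y],\\ [x]&\text{otherwise.}\end{cases}$$

This function is continuous on $X^2$, so invertibility of $E$ is the only assumption that fails. For criterion (V),

$$\mathcal M_{x,y}\varphi=\mathbf 1_{\{f(x,y)\ne2\}}+\varphi(f(x,y)).$$

The value $[x_k]$ stays constant until it equals $[x_{k-h}]$. Hence the state reaches $2$ within $h+1$ steps and remains there. The total number of future violations is therefore a $(0,0)$-CBC bounded by $h$, for every delay.

Now evaluate (3.1b) at $\mathbf a=(1,\dots,1)$ and $\mathbf b=(0,\dots,0)$. The terms in $g$ cancel, leaving

$$1+\tilde g(0,\dots,0)-\tilde g(1,\dots,1)\le\eta.$$

Exchanging $0$ and $1$ and adding the two inequalities gives $\eta\ge1$. Every W-KCBC thus has a vacuous rate, although unstructured certificates of rate zero exist for all delays.

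## 6 Conclusion

For systems with one state delay, compact state and input sets, and nondegenerate Gaussian noise, the dimension needed for safety synthesis to a fixed accuracy in the rate does not grow with the delay. Krasovskii certificates with finite windows recover the guarantees of arbitrary certificates of linear size, up to an arbitrarily small loss. Their time-invariant controllers also approach the optimal decay rate of the safety probability uniformly over long delays. Systems with several independent delays, and the best window order when the initial level must be preserved, remain open.
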